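# Approximating Responsibility and Blame in Team Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

When a team plan fails, we would like to know how responsible each agent is for the failure. Alechina, Halpern, and Logan defined a degree of responsibility for this purpose, and identified postcondition minimal plans as the tractable case. We show that this case is in fact intractable, and determine the exact exponent of its approximability. If an execution has $f$ faults, then an agent's degree of responsibility can be approximated within a factor of $O(f^{1/2+\varepsilon})$ in polynomial time, while approximating it within $f^{1/2-\varepsilon}$ is NP-hard. The same holds for blame. If a single fault has degree of responsibility $1/k$, we can find a cause of size at most $k^2$ that contains it, and the exponent 2 is optimal unless P = NP. Even with two agents, it is NP-hard to tell whether an agent's responsibility is almost 1 or almost 0.

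**Keywords:** Causality; responsibility; blame; team plans; approximation

## 1 Introduction

A task in a team plan can be left undone for two reasons: its agent may be unwilling to perform it, or something that it depends on may already have gone wrong. For example, suppose that a ship leaves dry dock late after several contractors fail to turn up. Some of the missing jobs held up the same inspection, while others held up unrelated parts of the refit. How much of the responsibility lies with each contractor? Can the owner find the one who is most responsible?

Alechina, Halpern, and Logan [2] (hereafter AHL) made these questions precise by translating plans into causal models, and applying the definitions of Halpern [12] and of Chockler and Halpern [7]. For general plans, they showed that it is NP-hard to decide whether an agent has any responsibility at all, which rules out every multiplicative approximation. Their positive result concerns *postcondition minimal* plans, in which the preconditions of each task can be established in only one way. As they point out, planners tend to produce plans that are close to having this form. Such plans give rise to conjunctive causal models, and Theorem 5.3 of [2] states that responsibility and blame in conjunctive models can be computed in polynomial time.

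The proof of that theorem assumes that a failure has a unique cause. This would be true if causes could contain only the original faults. However, the definitions also allow a cause to contain an intermediate event, such as the missed inspection, which accounts for many faults at once. This is what makes responsibility sensitive to the structure of a postcondition minimal plan. We show that it also makes the part of the theorem that concerns failures false, unless P = NP.

Our main result says how much can be computed instead. Let $f$ be the number of faults. Dividing responsibility in proportion to the number of faults approximates an agent's degree of responsibility within a factor of $f$. We give a polynomial-time algorithm that achieves $O(f^{1/2+\varepsilon})$, however large the plan is, and achieves $\sqrt f$ for an agent with one fault. It returns an actual cause that justifies its estimate. We then show that achieving $f^{1/2-\varepsilon}$ is NP-hard, even if each task has at most two preconditions. The same construction shows that it is NP-hard to identify the most responsible agent, and that no additive error bounded below $1/2$ is achievable.

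Work on the complexity of causality and responsibility has concentrated on exact computation (e.g., [3, 4, 7, 8]). The closest work on approximation is that of Duan [9], who studies weighted directed cuts that preserve a given connection. By Lemma 3.1 below, his problem includes the responsibility of a single fault. He gives an $O(\sqrt N)$-approximation for graphs with $N$ vertices, proves NP-hardness, and observes that his problem contains the minimum label path problem [13]. We use both his formulation in terms of paths and an unweighted version of this observation. Our upper bound replaces $N$ by $f$, and applies to agents with many faults.

For minimum label path, the strongest published NP-hardness factor that we know of is $2^{\log^{1-o(1)}N}$ [18]; polynomial factors have been obtained from an average-case conjecture [14]. A large gap alone would not give our lower bound. We need a gap that is almost as large as both the number of labels and the length of the paths. We obtain it directly from 3SAT, using the expanders of Guruswami, Umans, and Vadhan [11]. Hashing was used to create gaps in monotone problems by Marx [15], and dispersers were used to amplify them by Umans [17]. Direct algebraic reductions from 3SAT have also recently been used for lattice problems (see [10]).

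Section 2 reviews the definitions, and Section 3 describes causes as cuts in a graph. The algorithms are in Section 4 and the matching lower bounds are in Section 5. Section 6 discusses what remains open.

## 2 Causal Models and Team Plans

We recall only the definitions that we need; see [2, 7, 12] for motivation.

A *causal model* $M$ has exogenous variables, whose values are given by a *context* $\vec u$, and endogenous variables, each of which has an equation that determines its value. All our variables are binary, and all our models are acyclic. A model is *conjunctive* if the right-hand side of each equation is a (possibly empty) conjunction of variables. We write $(M,\vec u)\models[\vec X\gets\vec x]\varphi$ if $\varphi$ holds when the equations for $\vec X$ are replaced by the constants $\vec x$.

**Definition 2.1.** For endogenous variables $\vec X$, the event $\vec X=\vec x$ is a *cause* of $\varphi$ in $(M,\vec u)$ if the following hold.

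- **AC1.** Both $\vec X=\vec x$ and $\varphi$ are true in $(M,\vec u)$.
- **AC2.** There are values $\vec x'$, and endogenous variables $\vec W$ with actual values $\vec w$, such that $(M,\vec u)\models[\vec X\gets\vec x',\vec W\gets\vec w]\neg\varphi$.
- **AC3.** No proper subset of $\vec X$ satisfies AC1 and AC2.

We call $\vec W$ a *witness set*. The *degree of responsibility* of $X=x$ for $\varphi$ is the maximum of $1/(|\vec X|+|\vec W|)$ over causes that include $X=x$ and their witness sets. It is 0 if there is no such cause.

A *team plan* is a partially ordered set of tasks with preconditions and postconditions. It has a first task $\mathit{Start}$ and a last task $\mathit{Finish}$, and every other task is assigned to an agent. An *establishing set* for $t$ is a minimal set of earlier tasks that supply the preconditions of $t$, where the order must prevent any task from undoing a precondition between the time it is supplied and the time it is used. A plan is *postcondition minimal* if every task has exactly one establishing set.

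The causal model that AHL associate with a plan has four kinds of endogenous variables:

- $\mathit{in}_a(t)$ says that the agent $a$ assigned to $t$ intends to perform it;
- $\mathit{nc}(s,t',t)$ says that $t'$, which would undo a precondition that $s$ supplies to $t$, is not executed between them;
- $\mathit{en}(t)$ says that $t$ is enabled;
- $\mathit{pf}(t)$ says that $t$ is performed.

Each variable of the first two kinds is equal to its own exogenous variable. We have $\mathit{pf}(t)=\mathit{en}(t)\wedge\mathit{in}_a(t)$, where the second conjunct is omitted for $\mathit{Start}$ and $\mathit{Finish}$. In a postcondition minimal plan, $\mathit{en}(t)$ is the conjunction of the variables $\mathit{pf}(s)$, for $s$ in the establishing set of $t$, and the associated $\mathit{nc}$ variables. Thus the model is conjunctive. Agent $a$ *controls* the variables $\mathit{in}_a(t)$.

**Definition 2.2** ([2, Definition 4.1]). The *degree of responsibility of agent $a$* is the maximum of $m/(|\vec X|+|\vec W|)$ over causes $\vec X=\vec x$ of $\mathit{pf}(\mathit{Finish})=0$ and their witness sets $\vec W$, where $m$ is the number of variables in $\vec X$ that $a$ controls. It is 0 if the plan succeeds. An *epistemic state* is a probability distribution on pairs $(M,\vec u)$, and the *degree of blame* of $a$ is its expected degree of responsibility.

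An algorithm approximates a quantity $\rho$ *within a factor of* $\gamma$ if it returns a number between $\rho/\gamma$ and $\rho$.

## 3 Translating Failures to Cuts

Fix a conjunctive model and a context. A *fault* is an endogenous variable whose equation mentions an exogenous variable with value 0. In a team plan, a fault is an unwillingness to perform a task, or the execution of a task at a time when it undoes a precondition. Let $\Phi$ be the set of faults, and let $f=|\Phi|$. We consider an outcome $Y=0$ that actually occurs, where $Y\notin\Phi$. For team plans, $Y$ is $\mathit{pf}(\mathit{Finish})$.

The *failure graph* has as its vertices the endogenous variables with value 0. There is an arc from $X$ to $X'$ if $X$ occurs in the equation for $X'$ and $X'$ is not a fault. This graph is acyclic, and faults have no incoming arcs. A *cut* is a set of vertices that meets every path from $\Phi$ to $Y$, where the endpoints count as part of the path. "Minimal" always means minimal under inclusion.

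**Lemma 3.1.** *The causes of $Y=0$ are the events $\vec Z=\vec 0$ such that $Z$ is a minimal cut. Each of them has the empty witness set.*

**Proof:** Suppose that the variables in a set $Z$ of vertices are set to 1. By monotonicity, no variable decreases. A vertex outside $Z$ keeps the value 0 iff it is a fault or has a parent that keeps the value 0. By induction, $Y$ becomes 1 iff $Z$ is a cut.

Now consider any intervention as in AC2 that makes $Y=1$. Let $Z$ consist of the variables of $\vec X$ that it changes from 0 to 1. By induction along the order of the variables, each value under this intervention is at most the corresponding value under $\vec Z\gets\vec 1$. Hence $Z$ is a cut. Thus a set of variables satisfies AC2 iff it contains a cut, and AC3 says that it is a minimal cut. ∎

(The fact that witness sets can be taken to be empty was observed by AHL.) For $A\subseteq\Phi$, define
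$$\rho(A)=\max\left\{\frac{|Z\cap A|}{|Z|}: Z\text{ is a minimal cut}\right\}.$$
By Lemma 3.1, the degree of responsibility of a fault $x$ is $\rho(\{x\})$, and that of an agent is $\rho(A)$, where $A$ is the set of faults it controls. We use the same notation for any acyclic graph with a designated vertex $Y$ and a designated set $\Phi$ of vertices without incoming arcs. We repeatedly use the following observation: if $x$ is a fault in a minimal cut $Z$, then some path from $x$ to $Y$ meets $Z$ only in $x$.

For example, suppose that $x_1,x_2,x_3$ are faults, $V=x_2\wedge x_3$, and $Y=x_1\wedge V$. Both $\{x_1,x_2,x_3\}$ and $\{x_1,V\}$ are minimal cuts, so the cause is not unique. The degree of responsibility of $x_1$ is $1/2$, while that of $x_2$ and of $x_3$ is $1/3$.

Fix $A\subseteq\Phi$, and let $O=\Phi\setminus A$ be the set of other faults. For a set $S$ of vertices disjoint from $O$, let $\kappa(S)$ be the least size of a set that is disjoint from $S$ and meets every path from $O$ to $S$. The set $O$ is a candidate, and a smallest one can be found by a maximum flow computation. This is the vertex analogue of the cut function used by Duan [9].

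**Lemma 3.2.**

(a) *If $S\subseteq S'$, then $\kappa(S)\le\kappa(S')$. For all $S$ and $S'$, $\kappa(S\cup S')\le\kappa(S)+\kappa(S')$.*

(b) *If at least $m\ge1$ members of $A$ have paths to $Y$ that lie in $S$, then we can find in polynomial time a minimal cut $Z$ with $|Z\cap A|\ge m$ and $|Z\setminus A|\le\kappa(S)$.*

**Proof:** For part (a), monotonicity is immediate. Let $C$ and $C'$ attain $\kappa(S)$ and $\kappa(S')$. A path from $O$ to $S\cup S'$ meets $C\cup C'$ strictly before its first vertex in $S\cup S'$. Hence it meets $(C\cup C')\setminus(S\cup S')$.

For part (b), let $C$ attain $\kappa(S)$. Since $Y\in S$, the set $C\cup A$ is a cut. Remove vertices from it until it is minimal. Each of the $m$ given paths meets $C\cup A$ only in its first vertex, so that vertex is not removed. ∎

Finally, every acyclic graph arises from a plan.

**Lemma 3.3.** *Let $G$ be an acyclic graph, $\Phi$ a set of vertices without incoming arcs, and $Y\notin\Phi$ a vertex without outgoing arcs. Assign an agent to each vertex other than $Y$. We can construct in polynomial time a postcondition minimal plan and a context with $|\Phi|$ faults, such that an agent whose vertices in $\Phi$ form the set $A$ has degree of responsibility $\rho(A)$. (We take $\rho(A)=0$ if $Y$ is not reachable from $\Phi$.) The number of preconditions of a task is at most the maximum in-degree of $G$.*

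**Proof:** For each vertex $v$, introduce a task $t_v$ with preconditions $\{p_w:(w,v)\text{ is an arc}\}$. Take $t_Y=\mathit{Finish}$. Every other $t_v$ has the single postcondition $p_v$, and $\mathit{Start}$ has none. Order the tasks according to $G$, with $\mathit{Start}$ first and $\mathit{Finish}$ last. Each precondition has one supplier and is never undone, so the plan is postcondition minimal. Choose the context in which the intention to perform $t_v$ is absent iff $v\in\Phi$.

The failure graph is obtained from $G$ by discarding the vertices not reachable from $\Phi$, and splitting each remaining vertex $v$ into an arc. The head of this arc is $\mathit{pf}(t_v)$. Its tail is the intention variable if $v\in\Phi$, and $\mathit{en}(t_v)$ otherwise. A path from a fault to $\mathit{pf}(\mathit{Finish})$ contains both ends of such an arc or neither. The minimal cuts of the failure graph are therefore obtained from those of $G$ by choosing one end for each vertex. Choosing the tails maximises the proportion of variables that an agent controls. ∎

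## 4 Approximating Responsibility and Blame

In this section we discard the faults that have no path to $Y$, since they are in no minimal cut. This can only decrease $f$. The set $\Phi$ is then a minimal cut, so $\rho(A)\ge|A|/f$. We assume that $A\neq\emptyset$.

By Lemma 3.2(b), to do better we should connect many members of $A$ to $Y$ by a set $S$ for which $\kappa(S)$ is small. We assemble $S$ from a polynomial number of precomputed paths.

Fix an integer $c\ge0$, and call a path *cheap* if its vertex set $S$ is disjoint from $O$ and $\kappa(S)\le c$. For each vertex $u\notin O$, we store paths $\pi(u,v)$ as follows. The path $\pi(u,u)$ consists of $u$ alone. We then consider the later vertices $v$ in topological order. If there is an arc $(w,v)$ such that $\pi(u,w)$ is defined and its extension by $v$ is cheap, we let $\pi(u,v)$ be one such extension. Otherwise $\pi(u,v)$ is undefined.

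Let $H_c$ be the graph that has an arc $(v,v')$ whenever $v$ strictly precedes $v'$ on a stored path. It can be computed in polynomial time, and its arcs respect the topological order. By Lemma 3.2(a), each arc stands for a cheap path of the failure graph.

The stored paths are chosen greedily, and may run into an optimal cut. The next lemma shows that we need to pay for each vertex of that cut only once, however many paths run into it. Part (a) is similar in spirit to the restoration lemma of Afek et al. [1] for undirected shortest paths.

**Lemma 4.1.** *Let $Z$ be a minimal cut with $|Z\cap A|=m\ge1$ and $|Z\setminus A|=c$.*

(a) *Each member of $Z\cap A$ has a path to $Y$ in $H_c$ with at most $c+1$ arcs.*

(b) *$H_c$ has a subgraph with at most $m+2c$ arcs in which all members of $Z\cap A$ have paths to $Y$.*

**Proof:** Let $C=Z\setminus A$, and let $R$ be the set of vertices that have a path to $Y$ avoiding $C$. By minimality, $Z\cap A\subseteq R$. A path that starts in $O$ cannot meet $A$, so every path from $O$ to $Y$ meets $C$. It follows that $R$ is disjoint from $O\cup C$, and that every path from $O$ to $R$ meets $C$. Thus $\kappa(R)\le c$, and every path that lies in $R$ is cheap.

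We claim that for each $u\in R\setminus\{Y\}$, one of the following holds:

1. $(u,Y)$ is an arc of $H_c$;
2. there are $z\in C$ and $w\in R\setminus\{Y\}$ such that $(u,z)$, $(z,w)$, and $(u,w)$ are arcs of $H_c$.

If $\pi(u,Y)$ is defined, the first alternative holds. Otherwise, take a path from $u$ to $Y$ in $R$. It has an arc $(w,v)$ such that $\pi(u,w)$ is defined and $\pi(u,v)$ is not. The extension of $\pi(u,w)$ by $v$ is not cheap, so it does not lie in $R$. Since it ends in $R$, it must contain a vertex $z\in C$. The vertices $u$, $w$, and $v$ are in $R$, so $z$ lies strictly between $u$ and $w$ on $\pi(u,w)$. This proves the claim.

For part (a), start at the given fault, and move from $u$ to $w$ until the first alternative holds. Each move passes over a member of $C$ in the topological order, so there are at most $c$ moves. One further arc leads to $Y$.

For part (b), give each $u\in R\setminus\{Y\}$ a *successor*. It is $Y$ if the first alternative holds, and otherwise a vertex $z$ as in the second. For each $z$ chosen in this way, choose just one of the corresponding vertices $w$ as its successor. Since $H_c$ is acyclic, following successors from any member of $Z\cap A$ leads to $Y$. Apart from $Y$, the vertices visited are the $m$ starting points, at most $c$ members of $C$, and at most $c$ successors of members of $C$. Each contributes one arc. ∎

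Note that the subgraph in part (b) may pass through $C$. The cause that we construct from it can therefore be quite different from $Z$.

To find such a subgraph, we use the directed Steiner tree algorithm of Charikar et al. [5], with the arcs reversed. Its input is a directed graph, a root, a set of terminals, and an integer $m$. For each fixed $\eta>0$, it finds in polynomial time a subgraph in which at least $m$ terminals have paths to the root, if there is one. The number of arcs is at most $O(m^\eta)$ times the minimum.

**Theorem 4.2.** *The following hold for conjunctive models, and hence for postcondition minimal plans.*

(a) *Given a fault whose (unknown) degree of responsibility is $1/k$, we can find in polynomial time a cause that contains it and has size at most $\min(k^2,f)$. In particular, its degree of responsibility can be approximated within a factor of $\sqrt f$.*

(b) *For each $\varepsilon>0$, we can approximate $\rho(A)$ within a factor of $O(|A|^\varepsilon\sqrt f)$ in polynomial time, and find a cause that attains the estimate.*

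**Proof:** For part (a), let $x$ be the fault and take $A=\{x\}$. For each $c\le f$, find a path from $x$ to $Y$ in $H_c$ with the fewest arcs, if there is one. Let $S$ be the union of the cheap paths that its arcs stand for, and apply Lemma 3.2(b). Return the smallest of the resulting cuts and $\Phi$.

Consider $c=k-1$. By Lemma 4.1(a), the path has at most $k$ arcs. By Lemma 3.2(a), $\kappa(S)\le k(k-1)$, so the cut has size at most $1+k(k-1)\le k^2$. Finally, $\min(k^2,f)\le k\sqrt f$.

For part (b), consider each $c\le f$ and each $m$ with $1\le m\le|A|$. Run the Steiner tree algorithm on $H_c$, with root $Y$, terminals $A$, and $\eta=2\varepsilon$. Form $S$ as before, and apply Lemma 3.2(b). Among the resulting cuts and $\Phi$, return the one with the largest proportion $r$ of members of $A$. Clearly $r\le\rho(A)$.

Let $Z$ attain $\rho(A)$, and put $m=|Z\cap A|$, $c=|Z\setminus A|$, and $k=m+c$. Since $m/k\ge|A|/f$, we have $k\le f$, so this pair $(c,m)$ is considered. By Lemma 4.1(b), the subgraph found for it has at most $\gamma(m+2c)\le2\gamma k$ arcs, where $1\le\gamma=O(|A|^{2\varepsilon})$. Hence
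$$r\ \ge\ \frac{m}{m+2\gamma kc}\ \ge\ \frac{m}{2\gamma k^2}.$$
The cut $\Phi$ shows that $r\ge m/f$. Multiplying the two bounds gives $r^2\ge\rho(A)^2/(2\gamma f)$, as required. ∎

These bounds carry over to blame. Since the intention behind a task that was never enabled cannot be observed, there may be exponentially many contexts to consider. We therefore also allow epistemic states that are given by independent probabilities.

**Theorem 4.3.** *Fix $\varepsilon>0$. Consider a postcondition minimal plan and an epistemic state in which every context of positive probability has at most $f$ faults. An agent's degree of blame can be approximated within a factor of $O(f^{1/2+\varepsilon})$*

(a) *in polynomial time, if the contexts and their probabilities are listed;*

(b) *in expected polynomial time, with success probability at least $3/4$, if the exogenous variables are independent and have given rational probabilities.*

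**Proof:** For part (a), take the expectation of the estimate $r$ from Theorem 4.2(b).

For part (b), let $E$ be the event that the agent controls a fault that is an ancestor of $\mathit{pf}(\mathit{Finish})$. Outside $E$, its responsibility is 0. We can compute $\Pr(E)$. If it is positive, we can sample a context conditional on $E$, by first choosing the earliest such fault in some fixed order. On $E$ we have $1/f\le r\le1$. Thus the conditional mean $\mu$ of $r$ is at least $1/f$, and its variance is at most $\mu$. By Chebyshev's inequality, the average $\bar r$ of $16f$ samples lies in $[\mu/2,3\mu/2]$ with probability at least $3/4$. Return $\frac23\bar r\Pr(E)$. ∎

## 5 The Hardness of Approximation for Postcondition Minimal Plans

In Theorem 4.2(a), we join $k$ paths that each cost up to $k$, and allow for the possibility that they share none of their cost. We now show that this loss is essentially unavoidable.

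We first need a family of hash functions. Let $n,h,p\ge2$ be powers of 2, let $s\ge1$, and let $\mathbb F$ be the field with $p$ elements. Fix an irreducible polynomial $E$ of degree $n$ over $\mathbb F$; one can be found deterministically in time polynomial in $n$ and $\log p$ [16]. Regard $w\in\mathbb F_2^n$ as the coefficient vector of a polynomial of degree less than $n$. For $y\in\mathbb F$, define
$$\Gamma_y(w)=\big(w(y),\ (w^h\bmod E)(y),\ \ldots,\ (w^{h^{s-1}}\bmod E)(y)\big)\in\mathbb F^s.$$
As Cheraghchi [6] observed, $\Gamma_y$ is linear over $\mathbb F_2$, because $h$ is a power of 2. We call the $p$ pairs $(y,\Gamma_y(w))$ the *tags* of $w$. For $\vec y\in\mathbb F^d$, let $\Gamma_{\vec y}(w)=(\Gamma_{y_1}(w),\ldots,\Gamma_{y_d}(w))$.

Guruswami, Umans, and Vadhan [11, Theorem 3.3] proved that the members of any set $B$ of at most $h^s$ vectors have, between them, at least $(p-(n-1)(h-1)s)|B|$ distinct tags. Put $\tau=nhs$. The number of distinct tags is then at least
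$$(p-\tau+1)|B|.\tag{1}$$

**Lemma 5.1.**

(a) *If $L\subseteq\mathbb F^{s+1}$ and $|L|<h^s$, then at most $|L|$ vectors have $\tau$ or more tags in $L$.*

(b) *If $|B|\le h^s$, then there are at most $|B|(2\tau)^d$ tuples $\vec y\in\mathbb F^d$ such that $\Gamma_{\vec y}$ is not injective on $B$.*

**Proof:** For part (a), a set $B$ of $|L|+1$ such vectors would have at most $|L|+(p-\tau)|B|$ distinct tags, contradicting (1).

For part (b), we use induction on $|B|$, the empty case being trivial. By (1), the number of pairs $(w,y)\in B\times\mathbb F$ exceeds the number of distinct tags by less than $\tau|B|$. A tag shared by $j\ge2$ pairs contributes $j-1\ge j/2$ to this excess. Hence fewer than $2\tau|B|$ pairs have shared tags, and some $w\in B$ has fewer than $2\tau$ shared tags. If $\Gamma_{\vec y}(w)=\Gamma_{\vec y}(w')$ for another $w'\in B$, then every coordinate of $\vec y$ gives a shared tag of $w$. This accounts for at most $(2\tau)^d$ tuples. Now apply the induction hypothesis to $B\setminus\{w\}$. ∎

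We next construct a graph whose vertices carry sets of labels. A path carries the union of the sets carried by its vertices. Fix an integer $d\ge4$, and let $\psi$ be a 3CNF formula. By adding variables and repeating clauses, we can assume that $\psi$ has $n$ variables and $n$ clauses, where $n$ is a power of 2 that is sufficiently large in terms of $d$. Put
$$q=n^{d^2+d},\qquad \Lambda=n^{d^2+3},\qquad g=n^{d^2-3d-2}.$$
When $d$ is large, the ratios between these three exponents are close to 1.

**Lemma 5.2.** *For fixed $d$, we can construct in polynomial time an acyclic graph $D$ with labels from a set of size $q$. It has an initial vertex with no incoming arcs and a final vertex with no outgoing arcs, both unlabelled, and it has the following properties.*

(a) *Every vertex has in-degree at most 2, and every path has at most $\Lambda$ vertices.*

(b) *If $\psi$ is satisfiable, some path from the initial to the final vertex carries at most $n^{2d+2}$ labels.*

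(c) *If $\psi$ is unsatisfiable, every such path carries at least $g$ labels.*

**Proof:** We use the hash functions with $p=n^d$, $h=n$, and $s=d^2-3d-2$. Thus $h^s=g$, and $2\tau=2sn^2\le n^3<p$. We first construct a graph whose vertices carry tags, and later replace the tags by labels.

The graph is a sequence of *blocks*, one for each of the $n^{d^2}$ tuples $\vec y\in\mathbb F^d$. Each block has an entry and an exit, and the exit of one block is the entry of the next. The initial vertex is the first entry, and the final vertex is the last exit. Intuitively, a path through block $\vec y$ announces the hash value $\xi=\Gamma_{\vec y}(w)$ of an assignment. It then spells out the assignment once for each clause, remembering only the hash value of the bits read so far and whether the clause has been satisfied.

Formally, the other vertices of block $\vec y$ are the tuples $(\xi,j,i,\sigma,\beta)$, where $\xi,\sigma\in(\mathbb F^s)^d$, $1\le j\le n$, $0\le i\le n$, and $\beta\in\{0,1\}$. Such a vertex carries the $d$ tags $(y_1,\sigma_1),\ldots,(y_d,\sigma_d)$. Writing $e_i$ for the $i$th unit vector, we have the following arcs:

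- from the entry to $(\xi,1,0,0,0)$, for every $\xi$;
- from $(\xi,j,i-1,\sigma,\beta)$ to $(\xi,j,i,\sigma+b\,\Gamma_{\vec y}(e_i),\beta')$, for $b\in\{0,1\}$, where $\beta'=1$ iff $\beta=1$ or giving variable $i$ the value $b$ satisfies clause $j$;
- from $(\xi,j,n,\xi,1)$ to $(\xi,j+1,0,0,0)$ if $j<n$, and to the exit if $j=n$.

A *prefix* of $w$ is a vector obtained by keeping its first $i$ coordinates, for some $0\le i\le n$, and setting the others to 0. If $w$ satisfies $\psi$, we can take $\xi=\Gamma_{\vec y}(w)$ in each block and always use the bits of $w$. By linearity, the resulting path carries only tags of prefixes of $w$. There are at most $p(n+1)$ of these.

Conversely, suppose that a path from the initial to the final vertex carries a set $L$ of fewer than $g$ tags. We show that $\psi$ is satisfiable. Call a vector *heavy* if at least $\tau$ of its tags are in $L$. By Lemma 5.1(a), there are fewer than $g$ heavy vectors. The zero vector is heavy, since the path carries $(y,0)$ for every $y\in\mathbb F$.

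Call a tuple $\vec y$ *bad* if one of the following holds:

1. for some heavy $w$ and some $i$, the vector $w+e_i$ is not heavy, but its tags at $y_1,\ldots,y_d$ are all in $L$;
2. $\Gamma_{\vec y}$ is not injective on the heavy vectors.

There are fewer than $gn$ vectors $w+e_i$ to consider in the first case, and each accounts for fewer than $\tau^d$ tuples. By Lemma 5.1(b), the second case accounts for at most $g(2\tau)^d$ tuples. The number of bad tuples is therefore at most
$$gn\tau^d+g(2\tau)^d\ \le\ g(n+1)n^{3d}\ <\ n^{d^2}.$$
Hence some tuple $\vec y$ is not bad.

Consider the part of the path in this block. It has a single value of $\xi$. For each $j$, choose bits $b$ that give rise to the arcs used for clause $j$, and let $w^{(j)}$ be the vector that they form. Then $w^{(j)}$ satisfies clause $j$, and $\Gamma_{\vec y}(w^{(j)})=\xi$. Moreover, every prefix of $w^{(j)}$ has its tags at $y_1,\ldots,y_d$ in $L$. The first prefix is zero, and so is heavy. Consecutive prefixes are equal or differ by a unit vector. Since the first case does not hold, it follows by induction that all the prefixes are heavy. In particular, $w^{(1)},\ldots,w^{(n)}$ are heavy. Since the second case does not hold, they are all equal, and their common value satisfies $\psi$.

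There are too many possible tags for our purposes, so we hash a second time. A tag has $(s+1)d\log_2 n\le n$ bits, so we can pad it to a vector in $\mathbb F_2^n$. Apply the hash functions with the same field and with parameters $h'=n^{d-2}$ and $s'=d$. We call the $p$ resulting pairs the *labels* of the tag. They lie in $\mathbb F^{d+1}$, which has size $q$. Replace each tag on each vertex by all its labels.

The path obtained from a satisfying assignment now carries at most $p^2(n+1)\le n^{2d+2}$ labels, which proves (b). For the second family of hash functions we have $nh's'=dn^{d-1}\le p$ and $(h')^{s'}=n^{d^2-2d}\ge g$. By Lemma 5.1(a), a path that carries fewer than $g$ labels carried fewer than $g$ tags. This proves (c).

Finally, the graph has polynomially many vertices, and its paths have $O(n^{d^2+2})$ vertices. Replace the arcs entering each vertex by a balanced binary tree whose new vertices are unlabelled. This multiplies the lengths of paths by $O(\log n)$, which gives (a). ∎

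We can now prove the lower bounds.

**Theorem 5.3.** *For each $\varepsilon$ with $0<\varepsilon<1/4$, the following problems are NP-hard, given a postcondition minimal plan, a context with $f$ faults, and an agent $a$.*

(a) *Distinguishing the case that the degree of responsibility of $a$ is at least $f^{-1/2-\varepsilon}$ from the case that it is at most $f^{-1+\varepsilon}$. This holds even if $a$ controls exactly one fault.*

(b) *Distinguishing the case that the degree of responsibility of $a$ is at least $1-f^{-1/4+\varepsilon}$ from the case that it is at most $f^{-1/4+\varepsilon}$.*

(c) *Distinguishing the case that $a$ is at least $f^{1/4-\varepsilon}$ times as responsible as every other agent from the case that some other agent is at least $f^{1/4-\varepsilon}$ times as responsible as $a$. This holds even if the plan fails and no agent controls more than one fault.*

*In (a) and (b), we can require that there are two agents and that every task has at most two preconditions.*

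**Proof:** By Lemma 3.3, it suffices to construct suitable graphs. Put
$$Q=q\Lambda=n^{2d^2+d+3},\qquad k_0=n^{2d+3}\Lambda=n^{d^2+2d+6},\qquad k_1=g\Lambda=n^{2d^2-3d+1}.$$
Choose $d$ so large that $k_0\le Q^{1/2+\varepsilon/2}$ and $k_1\ge Q^{1-\varepsilon/2}$. In all three constructions we will have $Q\le f\le3Q$, and constant factors are absorbed by $Q^{\varepsilon/2}$ when $n$ is large.

For part (a), start with the graph $D$ of Lemma 5.2. Introduce $Q$ *supply vertices* $(\ell,j)$, where $\ell$ is a label and $1\le j\le\Lambda$. Replace each vertex $v$ of $D$ by a directed path, which we call its *chain*. The chain has a first vertex, followed by one vertex for each pair $(\ell,j)$ such that $v$ carries $\ell$. The vertex for $(\ell,j)$ has an additional incoming arc from the supply vertex $(\ell,j)$. An arc $(v,v')$ of $D$ becomes an arc from the last vertex in the chain of $v$ to the first vertex in the chain of $v'$. All in-degrees are still at most 2.

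The chains of the initial and final vertices are single vertices, which we call $x$ and $Y$. The faults are $x$ and the supply vertices. Assign $x$ to $a$, and everything else to a second agent.

Suppose that $\psi$ is satisfiable. Let $S$ be the union of the chains along the path given by Lemma 5.2(b). The vertices outside $S$ that have arcs into $S$ are of two kinds. There are at most $n^{2d+2}\Lambda$ supply vertices. There are also at most $\Lambda$ last vertices of other chains, since each vertex on the path in $D$ has at most one in-neighbour besides its predecessor. Every path from another fault to $S$ meets one of these vertices, so
$$\kappa(S)\le(n^{2d+2}+1)\Lambda\le k_0-2.\tag{2}$$
By Lemma 3.2(b), $\rho(\{x\})\ge1/k_0$.

Suppose that $\psi$ is unsatisfiable, and let $Z$ be any minimal cut that contains $x$. Some path from $x$ to $Y$ meets $Z$ only in $x$. It traverses the chains along a path of $D$, which carries at least $g$ labels by Lemma 5.2(c). If $\ell$ is one of these labels, each supply vertex $(\ell,j)$ has an arc to this path, and from there a route to $Y$ that avoids $Z$. Hence $(\ell,j)\in Z$. Thus $Z$ contains at least $g\Lambda=k_1$ supply vertices, and $\rho(\{x\})\le1/k_1$. This proves (a).

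For part (b), let $m=\lceil Q^{3/4}\rceil$. Instead of making $x$ a fault, make it the root of a binary tree, directed towards $x$, whose $m$ leaves are faults assigned to $a$. Let $A$ be the set of leaves. If $\psi$ is satisfiable, add the tree to $S$. Inequality (2) still holds, so $\rho(A)\ge m/(m+k_0)\ge1-k_0/m$. If $\psi$ is unsatisfiable, the preceding argument shows that a minimal cut that meets $A$ contains at least $k_1$ supply vertices, so $\rho(A)\le m/k_1$. Both $k_0/m$ and $m/k_1$ are at most $f^{-1/4+\varepsilon}$.

For part (c), we modify the graph of part (a) in two ways. First, the supply vertices cease to be faults. Instead, we add a *pool* of $Q$ faults, each with an arc to every supply vertex. Second, we add $m=\lceil Q^{3/4}\rceil$ *rival* faults, each with an arc to a new vertex $V$, and a new outcome $Y'$ with incoming arcs from $Y$ and $V$. Each fault has its own agent, with $x$ assigned to $a$. One further agent performs the remaining tasks, and has responsibility 0.

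If two faults have the same out-neighbours, a minimal cut that contains one must contain the other. Hence each pool fault has responsibility at most $1/Q$, and each rival has responsibility at most $1/m$. The rivals together with $Y$ form a cut from which no rival can be removed, so each rival has responsibility at least $1/(m+1)$.

If $\psi$ is satisfiable, add $Y'$ to $S$. The only new in-neighbour is $V$, so (2) again gives $\rho(\{x\})\ge1/k_0$. If $\psi$ is unsatisfiable, consider a minimal cut that contains $x$. If it contains the whole pool, its size is at least $Q\ge k_1$. Otherwise, every supply vertex has an incoming arc from a fault outside the cut, and the argument of part (a) shows that the cut contains at least $k_1$ supply vertices. Thus $\rho(\{x\})\le1/k_1$. The result follows, since $m/k_0$ and $k_1/(m+1)$ are at least $f^{1/4-\varepsilon}$. ∎

**Corollary 5.4.** *Unless P = NP, the following cannot be computed in polynomial time for postcondition minimal plans, for any fixed $\varepsilon>0$:*

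(a) *an approximation to the degree of responsibility or blame within a factor of $f^{1/2-\varepsilon}$;*

(b) *a cause of size $O(k^{2-\varepsilon})$ that contains a given fault of responsibility $1/k$;*

(c) *an estimate of an agent's degree of responsibility or blame with additive error at most $1/2-\varepsilon$.*

**Proof:** Responsibility is the special case of blame in which one context has probability 1. Parts (a) and (c) thus follow from parts (a) and (b) of Theorem 5.3, applied with a sufficiently small $\varepsilon'$. For part (b), choose $\varepsilon'$ such that $(1/2+\varepsilon')(2-\varepsilon)<1-\varepsilon'$. Whether a fault has responsibility 0 is a reachability question. If it does not, the size of the cause returned distinguishes the two cases in Theorem 5.3(a). ∎

## 6 Conclusions

We have shown that, unless P = NP, the threshold for approximating responsibility and blame in postcondition minimal plans is the square root of the number of faults. Redundancy in a plan is therefore not needed to make responsibility hard to assess. The difficulty is already present in choosing which intermediate events should stand in for the faults of the other agents. On the other hand, the absence of redundancy does help: a fault with degree of responsibility $\rho$ can always be shown, by an efficiently computed cause, to have responsibility at least $\rho^2$.

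Our exponents are tight in terms of the number of faults and the size of the smallest cause containing a given fault. They are not tight in terms of the size $N$ of the plan. Since our reductions run in polynomial time, Theorem 5.3(a) rules out a factor of $N^\delta$ for some constant $\delta>0$, while Theorem 4.2 achieves $O(N^{1/2+\varepsilon})$. Determining the right exponent here remains open, as does the corresponding question of Duan [9] for weighted cuts.
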